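\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Paths}{\mathrm{Paths}}
\newcommand{\Cyl}{\mathrm{Cyl}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\MSO}{\mathrm{MSO}}
\newcommand{\LL}{\mathcal{L}}

\title{The Borel extensions of MSO in which\\ large sets are the sets of probability 1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By theorems of Staiger and of Varacca and V\"olzer, an $\omega$-regular set of paths in a finite graph is topologically large if and only if it has probability~1. Brihaye and Menet used simple strategies in Banach-Mazur games to look for richer specifications with this property. We determine all the extensions of monadic second-order logic (MSO) by Borel languages that have it, when an added language may be tested on any infinite set of positions. The property holds if and only if every added language is \emph{quasi-regular}, that is, recognised by a sequence of equivalence relations of finite index, in place of the single one that suffices for an $\omega$-regular language. Hence there is a largest such extension, and it contains MSO with the unbounding quantifier. In the extensions that have the property, all definable Banach-Mazur games on finite graphs are determined with move-counting strategies. Each of the other Borel extensions defines a large set of probability~0.
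\end{abstract}

\section{Introduction}

A system may violate its specification on a few exceptional runs and still be acceptable in practice. There are two classical ways to say that the good runs are all but a few. One can ask that they have probability~$1$, or that they form a \emph{large} (comeagre) set. The second requirement uses no numerical data, and it is equivalent to the existence of a winning strategy in a Banach-Mazur game~\cite{Oxt57}.

For arbitrary sets the two requirements are unrelated. For $\omega$-regular specifications of finite systems they are equivalent. This was shown by Staiger for $\omega$-languages~\cite{Sta76,Sta98}, and by Varacca and V\"olzer~\cite{VV06}, who made it the basis of their theory of \emph{fairly correct} systems. An explanation is that $\omega$-regular Banach-Mazur games are won with positional strategies~\cite{BGK03}.

Brihaye and Menet~\cite{BM13} set out to extend this equivalence to more specifications. They proved that a \emph{move-counting} winning strategy, a notion due to Gr\"adel and Le{\ss}enich~\cite{GL12}, already guarantees probability~$1$. They obtained the equivalence for countable intersections of $\omega$-regular sets, and thus for the $\omega S$-regular sets of~\cite{BC06}. More recently, Staiger~\cite{Sta25} obtained it for the sets with Finkel's automatic Baire property~\cite{Fin20}. The first class is not closed under negation. The second does not contain the property ``the blocks of $a$'s have unbounded length'' (by \cite[Lemma~10]{Sta25}). In the other direction, the equivalence fails for some $\omega$-context-free sets~\cite{BM13,Sta98}.

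These results leave open where the boundary lies. Since specifications are built with connectives and quantifiers, it is natural to ask the question for logics: \emph{in which extensions of MSO do large correctness and almost-sure correctness coincide?}

\medskip
\noindent\textbf{Our contributions.}
We answer this question for all logics $\MSO[\LL]$ obtained by adding a family $\LL$ of Borel languages as predicates, which can be applied to any infinite set of positions. Only the added languages are assumed to be Borel; the definable sets need not be. We prove in Theorem~\ref{thm:main} that the following are equivalent:
\begin{itemize}
\item on finite graphs, a definable set is large if and only if it has probability~$1$;
\item no large subset of $\{0,1\}^\omega$ of probability~$0$ is definable;
\item on finite graphs, every definable large set has a move-counting winning strategy;
\item every language of $\LL$ is \emph{quasi-regular}.
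\end{itemize}
The last condition (Definition~\ref{def:qr}) involves neither logic nor probability, and it is checked on each language separately. It follows that there is a largest Borel extension of MSO with the equivalence. It also follows that, for these logics, the method of~\cite{BM13} is complete: whenever the equivalence holds, move-counting strategies prove it.

The positive half of the theorem applies to MSO with the unbounding quantifier~\cite{Boj04} and with the measure quantifier~\cite{MSM18}. The main work is in the converse, which builds a large set of probability~$0$ from an arbitrary Borel language that is not quasi-regular.

The closest earlier result of this shape is due to Boja\'nczyk, Kelmendi, Stefa\'nski and Zetzsche~\cite{BKSZ20}, following work on finite words by Zetzsche, Kuske and Lohrey~\cite{ZKL17}. It states that MSO extended with any non-regular language having a neutral letter can express unboundedness, and is therefore undecidable. We borrow from~\cite{BKSZ20} the idea of writing words inside intervals and letting a formula ask for shorter equivalent words. There it separates bounded from unbounded lengths. Here we have to compare two sequences of lengths that may both tend to infinity, and this takes two applications of Borel determinacy.

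\section{Banach-Mazur games and extensions of MSO}\label{sec:prelim}

All alphabets are finite, and a \emph{language} is a set of $\omega$-words. Let $G=(V,E)$ be a finite directed graph in which every vertex has a successor, and let $v_0\in V$. We view paths as words over $V$. The set $\Paths(G,v_0)$ of infinite paths from $v_0$ carries the topology generated by the cylinders $\Cyl(\pi)$, where $\Cyl(\pi)$ consists of the paths with prefix $\pi$. A set is \emph{large} if it contains a countable intersection of dense open sets, and \emph{meagre} if its complement is large. A set $W$ is \emph{large in} $\Cyl(\pi)$ if $\Cyl(\pi)\setminus W$ is meagre.

As in~\cite{BM13}, a probability measure $P$ on $\Paths(G,v_0)$ is \emph{reasonable} if it is the law of a Markov chain on $G$ in which every edge has positive probability. Measures are always completed. When we speak of the largeness or the probability of a language $W\subseteq V^\omega$ in a graph, we mean that of $W\cap\Paths(G,v_0)$. On $\{0,1\}^\omega$ we use the fair coin-tossing measure.

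In the \emph{Banach-Mazur game} $(G,v_0,W)$, Pl.~1 and Pl.~0 take turns, in this order, extending a path from $v_0$ by a non-empty finite word. Pl.~0 wins if the resulting infinite path is in $W$.

\begin{theorem}[\cite{Oxt57}]\label{thm:oxtoby}
Pl.~0 has a winning strategy in $(G,v_0,W)$ if and only if $W$ is large. The same holds for the corresponding game on $\{0,1\}^\omega$.
\end{theorem}

A strategy is \emph{move-counting} if the $n$th move of the player depends only on $n$ and on the current vertex.

\begin{proposition}[{\cite[Proposition~4.4]{BM13}}]\label{prop:bm}
If Pl.~0 has a move-counting winning strategy in $(G,v_0,W)$, then $P(W)=1$ for every reasonable $P$.
\end{proposition}

Adapting the terminology of~\cite{Sta98}, we call an infinite path \emph{rich} if it enters a bottom strongly connected component (BSCC) $C$ of $G$ and has every finite path of $C$ as a factor. Each of these factors then occurs infinitely often. It is standard that the rich paths have probability~$1$ for every reasonable measure. Let $f_G$ be a move-counting strategy whose $n$th move goes to a BSCC, if the play is not already in one, and then runs through all the paths of length $n$ of this component. Either player can use $f_G$, and every play consistent with it from some move on is rich.

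\medskip
We now define the logics. An MSO sentence about $\omega$-words uses variables for positions and for sets of positions, the order, and a predicate for each letter.

\begin{definition}
Let $\LL$ be a family of languages. The logic $\MSO[\LL]$ extends MSO with an atomic formula $L\big((X_a)_{a\in A}\big)$ for each language $L\subseteq A^\omega$ of $\LL$. This formula holds if the sets $X_a$ are pairwise disjoint, their union is infinite, and the word read along this union belongs to $L$, where the positions in $X_a$ carry the letter $a$.
\end{definition}

The possibility of skipping positions plays the role of the neutral letter in~\cite{BKSZ20}. It makes the logic closed under substitution. Indeed, if $K\subseteq B^\omega$ is definable in $\MSO[\LL]$, then $K\big((X_b)_{b\in B}\big)$ is expressible in $\MSO[\LL]$: we restrict all quantifiers to the union of the sets $X_b$ and use these sets as the letter predicates.

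\section{Quasi-regular languages}

\begin{definition}\label{def:qr}
Let $(\sim_n)_{n\ge0}$ be a sequence of equivalence relations of finite index on $A^+$. Two words $x,y\in A^\omega$ are \emph{similar} for this sequence if they have factorisations $x=u_1u_2\cdots$ and $y=v_1v_2\cdots$ into non-empty words such that, for all $i\geq1$,
\begin{equation}\label{eq:sim}
u_i\sim_{\ell_i}v_i,\qquad\text{where}\quad \ell_i=\sum_{j<i}\big(|u_j|+|v_j|\big).
\end{equation}
The sequence is a \emph{grading} of $L\subseteq A^\omega$ if any two similar words are both in $L$ or both outside $L$. A language is \emph{quasi-regular} if it has a grading.
\end{definition}

Thus only finitely much information about each factor matters, and the amount may grow with the length of what has been read. The $\omega$-regular languages are those with a constant grading (see \cite[Theorem~3.1 and Lemma~3.2]{BKSZ20}). We only use the easy direction, where the grading is the usual congruence of a B\"uchi automaton. A grading remains a grading when its relations are refined, so we may always assume that $\sim_{n+1}$ refines $\sim_n$.

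\begin{example}[\textbf{Unboundedness is quasi-regular}]\label{ex:U}
Let $U=\{a^{n_1}ba^{n_2}b\cdots:\limsup_i n_i=\infty\}$. Put $u\sim_n v$ if each of the words $b,a,a^2,\dots,a^n$ is a factor of both $u$ and $v$ or of neither. Let $x,y$ be similar and $x\notin U$. If $x$ has finitely many $b$'s, so has $y$. Otherwise some $a^m$ is not a factor of $x$. Then any $m$ consecutive factors $u_i$ include one that contains $b$, and the same is true of the $v_i$. Moreover $v_i$ avoids $a^m$ as soon as $\ell_i\ge m$. The blocks of $a$'s in $y$ are therefore bounded. In both cases $y\notin U$.
\end{example}

\begin{example}[\textbf{A Borel language that is not quasi-regular}]\label{ex:prime}
Let $L$ be the set of words $a^{n_1}ba^{n_2}b\cdots$ in which $n_i$ is prime for all but finitely many $i$. Given a sequence $(\sim_n)$, we build pairs satisfying~\eqref{eq:sim}. If the pairs built so far have total length $\ell$, we choose $m<m'$ with $a^m\sim_\ell a^{m'}$. The primes contain no infinite arithmetic progression, so there is $k\geq 0$ such that $m+k$ is prime and $m'+k$ is not. We append the pairs $(a^m,a^{m'})$ and $(a^kb,a^kb)$. This produces two similar words, of which only the first is in $L$.
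\end{example}

The quasi-regular languages are closed under all the operations of the logic. They are also closed under the measure quantifier $\forall^{=1}$ of~\cite{MSM18}, which is item~4 below.

\begin{proposition}\label{prop:closure}
The quasi-regular languages are closed under:
\begin{enumerate}
\item complement and finite intersection;
\item images under letter-to-letter morphisms;
\item inverse images under morphisms that send each letter to a letter or to the empty word;
\item the operation sending $L\subseteq(B\times\{0,1\})^\omega$ to the set of $x\in B^\omega$ whose section $L_x=\{r\in\{0,1\}^\omega:(x,r)\in L\}$ has probability~$1$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. A grading of a language is a grading of its complement. The termwise intersection of gradings of two languages is a grading of their intersection.

In the other cases, let $(\sim_n)$ be a grading of $L$ in which each relation refines the previous one. We define a grading $(\sim'_n)$ of the new language. To check it, we consider words $x=u_1u_2\cdots$ and $y=v_1v_2\cdots$ satisfying~\eqref{eq:sim} for $(\sim'_n)$.

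2. Let $h$ be the morphism. Put $u\sim'_n v$ if $h^{-1}(u)$ and $h^{-1}(v)$ meet the same classes of $\sim_n$. Since $h$ preserves lengths, every preimage of $x$ is similar to a preimage of $y$, and conversely.

3. Put $u\sim'_n v$ if $h(u)$ and $h(v)$ are both empty, or are both non-empty and $\sim_n$-equivalent. Then $h(x)$ is infinite if and only if $h(y)$ is. If they are, we delete the empty pairs from the sequence $(h(u_i),h(v_i))$. The pairs preceding $(h(u_i),h(v_i))$ have total length at most $\ell_i$, so $h(x)$ and $h(y)$ are similar.

4. For $u\in B^+$, let $\mu_{n,u}$ be the law of the $\sim_n$-class of $(u,r)$, where $r$ is uniform in $\{0,1\}^{|u|}$. These laws lie in a finite-dimensional simplex, which we cut into finitely many cells of $\ell^1$-diameter at most $2^{-n}$. Put $u\sim'_n v$ if $\mu_{n,u}$ and $\mu_{n,v}$ have the same support and lie in the same cell.

Let $\Omega$ be the product over $i$ of the common supports of $\mu_{\ell_i,u_i}$ and $\mu_{\ell_i,v_i}$. It carries the measures $\mu=\prod_i\mu_{\ell_i,u_i}$ and $\nu=\prod_i\mu_{\ell_i,v_i}$. By Kakutani's theorem~\cite{Kak48}, two product measures have the same null sets if their factors do and the squared Hellinger distances between the factors are summable. This applies here, because $(\sqrt s-\sqrt t)^2\le|s-t|$ and $\sum_i2^{-\ell_i}<\infty$.

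Let $p(r)\in\Omega$ be the sequence of the $\sim_{\ell_i}$-classes of the factors of $(x,r)$, cut as $x$ is. Define $q(r)$ in the same way from $y$. The maps $p,q$ are continuous and onto, and they send the coin-tossing measure to $\mu$ and $\nu$. If $p(r)=q(r')$, then $(x,r)$ and $(y,r')$ are similar. Hence there is a set $F\subseteq\Omega$ with $L_x=p^{-1}(F)$ and $L_y=q^{-1}(F)$.

If $L_x$ has probability~$1$, it contains a countable union of compact sets of total probability~$1$. The image of this union under $p$ is a Borel subset of $F$ of $\mu$-measure~$1$, and therefore of $\nu$-measure~$1$. So $L_y$ has probability~$1$. The converse is symmetric.
\end{proof}

\begin{corollary}\label{cor:closure}
If all the languages of $\LL$ are quasi-regular, so is every language definable in $\MSO[\LL]$. This remains true if the quantifier $\forall^{=1}$ is allowed.
\end{corollary}

\begin{proof}
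We code free variables by additional $\{0,1\}$-components of the letters, first-order variables being singletons, and argue by induction on the formula. The atomic formulas of MSO define $\omega$-regular languages. An atomic formula $L((X_a)_a)$ defines the intersection of an $\omega$-regular language (disjointness) with an inverse image of $L$ as in item~3. Connectives and quantifiers are covered by items~1, 2 and~4.
\end{proof}

\section{Link with the sets of probability 1}

We fix $G$ and $v_0$. A \emph{loop at} a vertex $v$ is a non-empty word $c$ such that $vc$ is a path ending in $v$. A set $D$ of finite paths from $v_0$ is \emph{dense} if it is closed under extension and every finite path from $v_0$ has an extension in $D$. For instance, $\{\pi:\Cyl(\pi)\subseteq O\}$ is dense when $O$ is a dense open set. The following lemma is the concatenation argument of~\cite{Gr08} and \cite[Proposition~3.2]{BM13}.

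\begin{lemma}\label{lem:loop}
Let $D$ be dense, let $v$ belong to a BSCC, and let $\pi_1,\dots,\pi_m$ be paths from $v_0$ to $v$. There is a loop $c$ at $v$ such that $\pi_jc\in D$ for every $j$.
\end{lemma}

\begin{proof}
We choose loops $c_1,\dots,c_m$ at $v$ one after the other so that $\pi_jc_1\cdots c_j\in D$. To find $c_j$, we extend $\pi_jc_1\cdots c_{j-1}$ into $D$ and then return to $v$. The loop $c=c_1\cdots c_m$ is as required.
\end{proof}

A rich path eventually follows any advice that a strategy could give, but possibly much too late. For a quasi-regular set this does not matter, because the waiting periods can be shortened.

\begin{lemma}\label{lem:rich}
Let $W\subseteq V^\omega$ be quasi-regular and let $x\in W$ be a rich path from $v_0$. Every prefix $\pi$ of $x$ has an extension $\pi'$ such that $W$ is large in $\Cyl(\pi')$.
\end{lemma}

\begin{proof}
By extending $\pi$ along $x$, we may assume that $v=\last(\pi)$ is in a BSCC. Fix a grading of $W$, and let $N\subseteq W$ be the set of paths in $\Cyl(\pi)$ that are similar to $x$. This set is analytic, since it is defined by an existential quantifier over factorisations followed by a closed condition. So $N$ has the Baire property, and if it is not meagre, it is large in some cylinder \cite[21.6 and 8.26]{Kec95}. This cylinder can be taken inside $\Cyl(\pi)$. It is therefore enough to show that $N$ meets $\bigcap_{n\geq1} O_n$ for any dense open sets $O_n$.

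We build pairs satisfying~\eqref{eq:sim}, starting with $(\pi,\pi)$. Before step $n$, the first components form a prefix $x'$ of $x$, the second components form a path $y'$, and both end in $v$. Let $\ell=|x'|+|y'|$. Choose loops $r_1,\dots,r_m$ at $v$ such that every loop at $v$ is $\sim_\ell$-equivalent to one of them. By Lemma~\ref{lem:loop}, there is a loop $c$ at $v$ with
\[\Cyl(y'r_jc)\subseteq O_n\qquad\text{for all }j\le m.\]
The factor $vc$ occurs infinitely often in $x$, so there is a loop $u$ at $v$ such that $x'uc$ is a prefix of $x$. We choose $j$ with $u\sim_\ell r_j$, and append the pairs $(u,r_j)$ and $(c,c)$. In the limit, the second components form a path of $N\cap\bigcap_nO_n$.
\end{proof}

The next theorem extends the results of~\cite{Sta98,VV06}. It makes no measurability assumption on $W$.

\begin{theorem}\label{thm:qr}
Let $W\subseteq V^\omega$ be quasi-regular and let $P$ be reasonable. There is an open $\omega$-regular set $R\subseteq\Paths(G,v_0)$ that contains the same rich paths from $v_0$ as $W$. In particular $W$ is $P$-measurable and $P(W)=P(R)$. Moreover, the following assertions are equivalent:
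\begin{enumerate}
\item $W$ is large,
\item $P(W)=1$,
\item $W$ contains all the rich paths from $v_0$,
\item the move-counting strategy $f_G$ is winning for Pl.~0.
\end{enumerate}
If they fail, Pl.~1 has a move-counting winning strategy.
\end{theorem}

\begin{proof}
Define the \emph{state} of a finite path $\pi$ from $v_0$ as the pair $\big(\last(\pi),\{z\in V^\omega:\pi z\in W\}\big)$. If $\pi\sim_0\pi'$, then $\pi z$ and $\pi'z$ are similar for every $z$. Hence there are finitely many states. The state of a path $\pi w$ is determined by $w$ and the state of $\pi$.

Call $\pi$ \emph{good} if $W$ is large in $\Cyl(\pi)$, and \emph{bad} if the complement of $W$ is. Both properties depend only on the state and pass to extensions. By the Baire category theorem, no path has both. Every finite path is a prefix of a rich path, so Lemma~\ref{lem:rich}, applied to $W$ or to its complement, shows that the set $D$ of good or bad paths is dense.

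Let $x$ be a rich path, and let $v$ be a vertex of its BSCC. We apply Lemma~\ref{lem:loop} to one representative of each state with first component $v$. This gives a loop $c$ such that $\pi c\in D$ for every path $\pi$ from $v_0$ to $v$. As $vc$ occurs in $x$, some prefix of $x$ is good or bad. If it is good, then $x\in W$, since otherwise Lemma~\ref{lem:rich} would give it a bad extension. Likewise, if it is bad, then $x\notin W$. We can thus take for $R$ the set of paths with a good prefix. It is open, and it is $\omega$-regular because the states form a finite deterministic automaton.

If there is no bad path, assertion~3 holds, and it implies the three others. Suppose that $\pi$ is bad. Then no rich path of $\Cyl(\pi)$ is in $W$. Hence $P(W)\le1-P(\Cyl(\pi))<1$, and Pl.~1 wins by first playing an extension of $\pi$ and then following $f_G$. This strategy is move-counting, and all four assertions fail.
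\end{proof}

\begin{corollary}\label{cor:msou}
Let $W$ be defined by a sentence of MSO with the unbounding quantifier, or of MSO with the measure quantifier. For every finite graph and every reasonable $P$, the set $W$ is $P$-measurable, and it is large if and only if $P(W)=1$. If the transition probabilities are rational, so is $P(W)$.
\end{corollary}

\begin{proof}
Every language definable with the unbounding quantifier is definable in $\MSO[\{U\}]$ \cite[Theorem~1.3]{BDGPS20}. In both cases $W$ is thus quasi-regular, by Example~\ref{ex:U} and Corollary~\ref{cor:closure}, and Theorem~\ref{thm:qr} applies. The number $P(R)$ is a reachability probability in a finite Markov chain.
\end{proof}

Measurability is not automatic here, since the unbounding quantifier yields sets arbitrarily high in the projective hierarchy~\cite{HS12}.

\section{Defining a large set of probability 0}

We turn to the converse. This section gives a criterion for a logic to define a large set of probability~$0$. The family $\LL$ is arbitrary.

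\begin{definition}
Let $\rho$ be a binary relation on sequences $(x_n)_{n\ge1}$ of words of $B^*$, and let $\#\notin B$. We say that $\rho$ is \emph{definable} if the language
\[\{y_1\#x_1\#y_2\#x_2\#\cdots\ :\ (x_n)\mathrel\rho(y_n)\}\]
is definable. We say that $\rho$ is \emph{incompressible} if there is a map $\xi$ from non-empty finite sequences of positive integers to $B^*$ with the following property. For every sequence $(a_n)$ of positive integers, if $x_n=\xi(a_1,\dots,a_n)$ and $|y_n|\le a_n$ for all $n$, then $(x_n)\mathrel\rho(y_n)$ fails.
\end{definition}

A reflexive incompressible relation allows a rough comparison of lengths. Words written in short intervals can always be imitated in longer ones, by copying them. Some words written in very long intervals cannot be imitated in short ones.

\begin{proposition}\label{prop:null}
If a reflexive incompressible relation is definable in $\MSO[\LL]$, then so is a large subset of $\{0,1\}^\omega$ of probability~$0$.
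\end{proposition}

\begin{proof}
Let $\rho$ be the relation, and $\xi$ as in the definition. Let $Z$ be the set of $z\in\{0,1\}^\omega$ whose positions can be partitioned into non-empty finite intervals $I_1<J_1<I_2<J_2<\cdots$ so that $z$ is $0$ on every $J_n$ and the following holds.
\begin{itemize}
\item[$(*)$] For all $n_1<n_2<\cdots$, there are words $x_k\in B^*$ with $|x_k|<|J_{n_k}|$ such that no sequence of words $y_k\in B^*$ with $|y_k|<|I_{n_k}|$ satisfies $(x_k)\mathrel\rho(y_k)$.
\end{itemize}

\emph{The set $Z$ is definable.} The partition and the subsequence are each given by a set of positions. We quantify over $(x_k)$ by writing $x_k\#$ on an initial segment of $J_{n_k}$, with one set variable for each letter. In the same way we write $y_k\#$ in $I_{n_k}$. The word read on the positions used is $y_1\#x_1\#y_2\#x_2\#\cdots$, and we test it by substitution, as explained in Section~\ref{sec:prelim}.

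\emph{The set $Z$ is large.} Let $I_n$ be the interval occupied by the $n$th move of Pl.~1. Pl.~0 answers with a block $J_n$ of zeros that is longer than $\xi(\bar a)$ for every non-empty subsequence $\bar a$ of $(|I_1|,\dots,|I_n|)$. Then $(*)$ holds with $x_k=\xi(|I_{n_1}|,\dots,|I_{n_k}|)$. This strategy is winning, and Theorem~\ref{thm:oxtoby} applies.

\emph{The set $Z$ has probability~$0$.} Consider a partition witnessing $z\in Z$. If $|J_n|\le|I_n|$ held for infinitely many $n$, then $(*)$ would fail for these indices, since we could take $y_k=x_k$ and $\rho$ is reflexive. So $|J_n|>|I_n|\ge1$ for all large $n$. Every position of such a $J_n$ carries a $0$ and is adjacent to another $0$. The positions with this property thus have upper density at least $1/2$ in $z$. By the strong law of large numbers, their density is almost surely $\frac12\cdot\frac34=\frac38$.
\end{proof}

\section{Games for quasi-regularity}

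We fix a language $L\subseteq A^\omega$ and introduce two games between Spoiler and Duplicator. In both games, each round sends one non-empty word to the \emph{left} and one to the \emph{right}. Concatenating these words gives a left and a right $\omega$-word. Duplicator wins if they are both in $L$ or both outside $L$. A \emph{history} is a finite sequence of complete rounds.

The sets of moves are countable and the two $\omega$-words depend continuously on the play. If $L$ is Borel, both games therefore have Borel winning conditions, and they are determined by Martin's theorem~\cite{Mar75}.

A \emph{list} $X$ is a finite sequence of words of $A^+$, possibly with repetitions. Its $k$th entry is $X[k]$.

\begin{definition}
A round of the game $\Gamma(L)$ is played as follows. Duplicator announces an integer $N\ge2$. Spoiler presents a list of $N$ entries. Duplicator chooses two distinct indices. Spoiler chooses which of these two entries goes to the left, and the other goes to the right.
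\end{definition}

\begin{proposition}\label{prop:dup}
If Duplicator has a winning strategy in $\Gamma(L)$, then $L$ is quasi-regular.
\end{proposition}

\begin{proof}
Let $\tau$ be the strategy. For a history $h$ consistent with $\tau$, let $D_h$ be the set of pairs $(u,v)$ such that Spoiler, playing against $\tau$, can make the next round send $u$ to the left and $v$ to the right. For each such pair we fix one such round, and denote the extended history by $h\cdot(u,v)$.

The relation $D_h$ on $A^+$ is symmetric, because Spoiler chooses the sides. It is reflexive, because he can present a constant list. Every infinite set of words contains two distinct related words, because he can present distinct words from this set. By Ramsey's theorem, every infinite set of words therefore has an infinite subset whose elements are pairwise related.

Let $H$ be a non-empty finite set of histories consistent with $\tau$. Applying the last statement once for each $h\in H$, we see that every infinite set contains two distinct words related by $\bigcap_{h\in H}D_h$. So a maximal set of pairwise unrelated words is finite. By maximality and reflexivity, every word is related to one of its elements. This gives a map $r:A^+\to A^+$ with finite range such that
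\begin{equation}\label{eq:rep}
(u,r(u))\in D_h\qquad\text{for all }u\in A^+\text{ and }h\in H.
\end{equation}

We define finite sets of histories $H_n$ by recursion, together with maps $r_n$ of finite range satisfying~\eqref{eq:rep} for $H_n$. The set $H_0$ contains only the empty history, and
\[H_{n+1}=H_n\cup\{h\cdot(u,r_m(u))\ :\ m\le n,\ h\in H_m,\ 1\le|u|\le n+1\}.\]
Put $u\sim_n v$ if $r_n(u)=r_n(v)$.

Suppose that $(u_i)$ and $(v_i)$ satisfy~\eqref{eq:sim}, and let $w_i=r_{\ell_i}(u_i)=r_{\ell_i}(v_i)$. Let $h_1$ be the empty history and $h_{i+1}=h_i\cdot(u_i,w_i)$. Since $\ell_i<\ell_{i+1}$ and $|u_i|\le\ell_{i+1}$, an induction shows that $h_i$ is well defined and belongs to $H_{\ell_i}$. These histories form a play consistent with $\tau$, so $u_1u_2\cdots\in L$ if and only if $w_1w_2\cdots\in L$. The same argument applies to $v_1v_2\cdots$. Hence $(\sim_n)$ is a grading of $L$.
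\end{proof}

It remains to obtain an incompressible relation from a winning strategy of Spoiler. The difficulty is that a strategy reacts to the opponent round by round, whereas a formula chooses whole sequences at once. We will lay out trees of plays along the positions of a word, so that individual plays become subsequences.

A \emph{selection} of a sequence of lists $X=(X_n)_{n\ge1}$ is a sequence $s=(s_n)$ in which $s_n$ is an index of $X_n$.

\begin{definition}\label{def:match}
Let $X$ and $Y$ be sequences of lists. A selection $s$ of $X$ and a selection $t$ of $Y$ are \emph{interchangeable} if
\[p_1p_2\cdots\in L\iff q_1q_2\cdots\in L\]
whenever $n_1<n_2<\cdots$ and, for each $i$, with $n=n_i$, the pair $(p_i,q_i)$ is one of
\[(X_n[s_n],Y_n[t_n]),\qquad (Y_n[t_n],X_n[s_n]),\qquad (w,w)\ \text{ for an entry $w$ of $X_n$}.\]
We say that $X$ is \emph{matched by} $Y$ if every selection of $X$ is interchangeable with some selection of $Y$, and every selection of $Y$ is interchangeable with some selection of $X$.
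\end{definition}

Let $\$\notin A$. A word over $A\cup\{\$\}$ codes the list of its maximal factors in $A^+$. We write $(x_n)\mathrel{\rho_L}(y_n)$ if the sequence of lists coded by $(x_n)$ is matched by the one coded by $(y_n)$.

\begin{lemma}\label{lem:def}
The relation $\rho_L$ is reflexive and definable in $\MSO[\{L\}]$.
\end{lemma}

\begin{proof}
When $X=Y$, every selection is interchangeable with itself, which gives reflexivity. In the word $y_1\#x_1\#y_2\#x_2\#\cdots$, a selection is a set of positions consisting of one maximal $A^+$-factor in each $x_n$, or in each $y_n$. The indices $n_i$, the choices among the three forms of pairs and the entries $w$ are also given by sets of positions. The words $p_i$ and $q_i$ lie inside $y_{n_i}\#x_{n_i}$. So each of $p_1p_2\cdots$ and $q_1q_2\cdots$ is read, from left to right, on a set of positions that is MSO-definable from these data. We apply the predicate $L$ to these two sets.
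\end{proof}

The two halves of the definition of matching are used separately. The first half lets Duplicator translate entries of $X$ into entries of $Y$ without knowing the future.

\begin{definition}
Let $X$ and $Y$ be sequences of non-empty lists. A round of the game $\Delta(X,Y)$ is played as follows. Duplicator announces an integer $m$. Spoiler chooses an integer $n>m$, larger than those he chose in earlier rounds, and an index $k$ of $X_n$. Duplicator chooses an index $j$ of $Y_n$. Spoiler sends one of $X_n[k]$ and $Y_n[j]$ to the left and the other to the right.
\end{definition}

\begin{lemma}\label{lem:online}
If $L$ is Borel and every selection of $X$ is interchangeable with a selection of $Y$, then Duplicator has a winning strategy in $\Delta(X,Y)$.
\end{lemma}

\begin{proof}
Otherwise, by determinacy, Spoiler has a winning strategy. We build a finitely branching tree of histories consistent with it, starting from the empty history and treating the nodes one at a time in breadth-first order. At a node $g$, we let Duplicator announce a number larger than all the integers $n_{g'}$ obtained at nodes treated earlier. Let $(n_g,k_g)$ be Spoiler's answer. The node $g$ gets one child for each index $j$ of $Y_{n_g}$: the history in which Duplicator chooses $j$ and Spoiler completes the round according to his strategy.

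The integers $n_g$ are pairwise distinct. So there is a selection $s$ of $X$ with $s_{n_g}=k_g$ for all $g$. Let $t$ be a selection of $Y$ interchangeable with $s$. Follow the branch on which Duplicator chooses $t_{n_g}$ at each node $g$. Every round of this play produces $(X_n[s_n],Y_n[t_n])$ or the reverse pair, for increasing values of $n$. By interchangeability Duplicator wins this play, a contradiction.
\end{proof}

If the lists $Y_n$ are shorter than the lists $X_n$, this translation must give the same answer to two different indices. The second half of the definition of matching turns these collisions into a defeat of Spoiler in $\Gamma(L)$.

\begin{proposition}\label{prop:spo}
If $L$ is Borel and Spoiler has a winning strategy in $\Gamma(L)$, then $\rho_L$ is incompressible.
\end{proposition}

\begin{proof}
Let $\sigma$ be the strategy. There are countably many histories consistent with $\sigma$. Let $h_1,h_2,\dots$ enumerate them, each one infinitely often. Let $X_n$ be the list presented by $\sigma$ when Duplicator announces $a_n+1$ after the history $h_n$, and let $\xi(a_1,\dots,a_n)$ be a word coding $X_n$.

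Suppose that for some sequence $(a_n)$, the sequence $X$ is matched by a sequence $Y$ coded by words $y_n$ with $|y_n|\le a_n$. Each $Y_n$ has at most $a_n$ entries, hence fewer than $X_n$. It is non-empty, because $X$ has a selection and so $Y$ has one. By Lemma~\ref{lem:online}, Duplicator has a winning strategy $\tau$ in $\Delta(X,Y)$.

We build a finitely branching tree, again in breadth-first order. Each node $\eta$ is labelled by a pair $(h,g)$, where $h$ is a history of $\Gamma(L)$ consistent with $\sigma$ and $g$ is a history of $\Delta(X,Y)$ consistent with $\tau$. At the root both are empty.

To treat $\eta$, let $m$ be the announcement of $\tau$ after $g$. We choose $n=n_\eta>m$, larger than all the integers chosen at nodes treated earlier, such that $h_n=h$. When Spoiler plays this $n$ after $g$, the answers of $\tau$ define a map from the indices of $X_n$ to those of $Y_n$. As $Y_n$ is shorter, two distinct indices $k^1,k^2$ receive the same answer $j_\eta$. For each index $k'$ of $X_n$, we pick $k\in\{k^1,k^2\}$ with $k\ne k'$, and create a child of $\eta$ by extending both histories by one round.
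\begin{itemize}
\item In $\Gamma(L)$, Duplicator announces $a_n+1$, so that $\sigma$ presents $X_n$. Duplicator chooses the indices $k$ and $k'$, and $\sigma$ assigns their sides.
\item In $\Delta(X,Y)$, Spoiler plays $n$ and $k$, so that $\tau$ answers $j_\eta$. Spoiler sends $X_n[k]$ to the side that $\sigma$ assigned to $k$, and $Y_n[j_\eta]$ to the other side.
\end{itemize}

The integers $n_\eta$ are pairwise distinct, so there is a selection $t$ of $Y$ with $t_{n_\eta}=j_\eta$ for all $\eta$. Since $X$ is matched by $Y$, some selection $s$ of $X$ is interchangeable with $t$. Follow the branch that goes from each node $\eta$ to its child for $k'=s_{n_\eta}$. It gives a play of $\Gamma(L)$ consistent with $\sigma$ and a play of $\Delta(X,Y)$ consistent with $\tau$.

Compare these plays in the round that corresponds to $n=n_\eta$. On one side, both receive the same entry $X_n[k]$. On the other side, the first play receives $X_n[s_n]$ and the second receives $Y_n[t_n]$. As $s$ and $t$ are interchangeable, the left words of the two plays are both in $L$ or both outside $L$. The same holds for their right words. The two plays thus have the same winner. This is impossible, since Spoiler wins the first and Duplicator wins the second.
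\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\LL$ be a family of Borel languages. The following assertions are equivalent:
\begin{enumerate}
\item for every finite graph $G$, initial vertex $v_0$ and reasonable measure $P$, a set $W$ definable in $\MSO[\LL]$ is large if and only if $P(W)=1$;
\item $\MSO[\LL]$ defines no large subset of $\{0,1\}^\omega$ of probability~$0$;
\item in every Banach-Mazur game on a finite graph whose winning condition is definable in $\MSO[\LL]$, if Pl.~0 has a winning strategy, then Pl.~0 has a move-counting winning strategy;
\item every language of $\LL$ is quasi-regular.
\end{enumerate}
When they hold, one of the two players has a move-counting winning strategy in each of these games.
\end{theorem}

\begin{proof}
Assertion~4 implies assertions~1 and~3 and the last statement, by Corollary~\ref{cor:closure} and Theorem~\ref{thm:qr}.

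$1.\Rightarrow2.$ and $3.\Rightarrow2.$ Let $Z\subseteq\{0,1\}^\omega$ be definable, large and of probability~$0$. Consider the complete graph on $\{0,1\}$, with loops, initial vertex $0$ and all transition probabilities equal to $1/2$. In this graph $Z$ is large and has probability~$0$. This contradicts assertion~1. By Theorem~\ref{thm:oxtoby} and Proposition~\ref{prop:bm}, it also contradicts assertion~3.

$2.\Rightarrow4.$ Suppose that $L\in\LL$ is not quasi-regular. By Proposition~\ref{prop:dup}, Duplicator has no winning strategy in $\Gamma(L)$. As $L$ is Borel, Spoiler has one. By Lemma~\ref{lem:def} and Proposition~\ref{prop:spo}, the relation $\rho_L$ is reflexive, definable and incompressible. Proposition~\ref{prop:null} shows that assertion~2 fails.
\end{proof}

\begin{corollary}\label{cor:largest}
Let $\mathcal Q$ be the family of all Borel quasi-regular languages. In $\MSO[\mathcal Q]$, large sets and sets of probability~$1$ coincide on all finite graphs, for all reasonable measures. Every logic $\MSO[\LL]$ with this property, where $\LL$ consists of Borel languages, is contained in $\MSO[\mathcal Q]$.
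\end{corollary}

In particular, Borel languages that can be added one at a time without losing the coincidence can also be added all together. The language $U$ belongs to $\mathcal Q$. The language of Example~\ref{ex:prime} does not, so MSO extended with it defines a large set of probability~$0$, although that language is itself both meagre and of probability~$0$.

\section{More on simple strategies}

In Theorem~\ref{thm:main}, the Borel hypothesis was used only for the implication $2.\Rightarrow4.$ We end by showing that assertions~2 and~3 are equivalent without it.

\begin{proposition}\label{prop:any}
Let $\LL$ be any family of languages. Assertions~2 and~3 of Theorem~\ref{thm:main} are equivalent. When they hold, $f_G$ is winning for every large set definable in $\MSO[\LL]$.
\end{proposition}

\begin{proof}
The proof of $3.\Rightarrow2.$ given above applies. Assume assertion~2, and let $W$ be definable and large in $\Paths(G,v_0)$, say $W\supseteq\bigcap_{n\ge1}O_n$ with $O_n$ dense and open. It suffices to show that $M=\Paths(G,v_0)\setminus W$ contains no rich path. Suppose that $z\in M$ is rich, and let $v$ be a vertex of its BSCC.

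For a word $w$ over $V\cup\{\$\}$, let $w'$ be its longest prefix without $\$$, and let $w''$ be the rest of $w$ with the symbols $\$$ erased. Put $(x_n)\mathrel\rho(y_n)$ if
\[x_1'x_1''x_2'x_2''\cdots\in M\quad\Longrightarrow\quad y_1'x_1''y_2'x_2''\cdots\in M.\]
This relation is reflexive, and it is definable by substitution. We show that it is incompressible, which contradicts assertion~2 by Proposition~\ref{prop:null}.

Given $(a_n)$, we use Lemma~\ref{lem:loop} to choose loops $c_1,c_2,\dots$ at $v$ such that $\Cyl(\pi c_n)\subseteq O_n$ for every path $\pi$ from $v_0$ to $v$ of length at most
\[n+a_1+\dots+a_n+|c_1|+\dots+|c_{n-1}|.\]
Since $z$ is rich, we can write $z=u_1vc_1u_2vc_2\cdots$, taking each $u_n\in V^*$ in turn as short as possible. The choices of $c_n$ and $u_n$ use only $a_1,\dots,a_n$, so we may put $x_n=\xi(a_1,\dots,a_n)=u_n\$vc_n$. Then $x_1'x_1''x_2'x_2''\cdots=z\in M$.

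Now let $|y_n|\le a_n$ for all $n$. If $y_1'vc_1y_2'vc_2\cdots$ is a path from $v_0$, it belongs to every $O_n$ by the choice of $c_n$, and hence to $W$. In any case it is not in $M$, so $(x_n)\mathrel\rho(y_n)$ fails.
\end{proof}

\begin{remark}
The proof of $2.\Rightarrow4.$ needs only the determinacy of the games $\Gamma(L)$ and $\Delta(X,Y)$. Under projective determinacy, Theorem~\ref{thm:main} and Corollary~\ref{cor:largest} therefore hold with ``projective'' in place of ``Borel''. We do not know whether $2.\Rightarrow4.$ holds for arbitrary languages.
\end{remark}

\end{document}
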